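# Admissible minimax Bayes estimators of a mean vector beyond scale mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean vector of a $p$-variate location family with known density is estimated under quadratic loss. For $p\ge5$, we show that every spherically symmetric density with finite variance admits a proper Bayes minimax estimator. For an arbitrary density with a finite moment of order greater than three, we give explicit priors whose estimators are admissible and minimax for $p\ge3$, and proper Bayes for $p\ge5$. The order three cannot be lowered for proper priors. For each $p\ge3$ there is a density, with all moments of order less than three finite, under which no proper Bayes estimator is minimax.

**AMS subject classifications.** Primary 62C15; Secondary 62C20, 62C10.

**Key words and phrases.** admissible; minimax; proper Bayes; location family; spherically symmetric distribution; superharmonic function

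## 1 Introduction

Stein (1956) and Brown (1966) showed that the usual estimator of a location vector is inadmissible in three or more dimensions. It is natural to look for improvements that come from a prior and are themselves admissible. In the normal case, Strawderman (1971) found proper Bayes minimax estimators for $p\ge5$, and Strawderman (1972) showed that no spherically symmetric proper prior yields one for $p=3,4$. Fourdrinier et al. (1998) enlarged the class of available priors.

Outside the normal case, let
$$X=\theta+Z,\qquad EZ=0,\qquad \operatorname{Cov}Z=\Sigma, \tag{1.1}$$
where $Z$ has a known density $f$ on $R^p$, $p\ge3$, and the loss is $|\delta-\theta|^2$. The estimator $X$ is minimax with constant risk $E|Z|^2$ (see Brandwein and Strawderman (2012)).

Following Strawderman (1974) and Berger (1975), Maruyama (2003, Theorem 2.7) gave admissible minimax estimators for certain scale mixtures of normal distributions. His hypotheses imply that the mixing density $g$ satisfies $\int vg(v)dv\int v^{-1}g(v)dv\le2$, which for the multivariate-$t$ means at least four degrees of freedom. Fourdrinier et al. (2008) obtained proper Bayes minimax estimators for some mixtures under a monotone likelihood ratio condition. For spherically symmetric densities, Maruyama and Takemura (2008) proved admissibility under a tail condition. They, Fourdrinier and Strawderman (2008) and Fourdrinier et al. (2013) proved minimaxity of generalized Bayes estimators for particular classes of such densities. All of these results need spherical or elliptical symmetry, together with further restrictions on $f$.

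In this paper we remove the further restrictions when $p\ge5$: every spherically symmetric density with finite variance has a proper Bayes minimax estimator. We also remove the symmetry, for all $p\ge3$, provided that a moment of order greater than three is finite; the prior is then explicit, and proper when $p\ge5$. These statements form Theorem 2.6. Theorem 2.7 shows that, without spherical symmetry, moments of order below three do not ensure a proper Bayes minimax estimator.

We use several earlier ideas. Expanding the risk of a slowly varying estimator goes back to Stein (1956) and Brown (1966, 1979), and superharmonicity of a square root to Stein (1981) and Fourdrinier et al. (1998). Mixtures of shifted superharmonic functions are due to George (1986); see Bhagwat et al. (2026) for proper Bayes multiple shrinkage in the normal case. Li and Komaki (2026) use potentials of Markov chains as priors in a prediction problem. The main work here is to adapt the prior to the tail of $f$ so that the expansion is uniform in $\theta$.

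## 2 The Main Result

### 2.1 The construction of the Bayes estimators

Multiplying $X$ and $\theta$ by $\varepsilon>0$ gives an equivalent problem with error $Y=\varepsilon Z$. A prior density $\pi$ for this problem corresponds to $\pi(\varepsilon\theta)$ in (1.1). We work with the rescaled problem and take $\varepsilon$ small. The (generalized) Bayes estimator is $\delta_\pi(x)=x+\varepsilon^2\gamma(x)$, where
$$\gamma=a/m,\qquad m(x)=E\pi(x-Y),\qquad a(x)=-\varepsilon^{-2}E[Y\pi(x-Y)].$$
Its risk exceeds that of the usual estimator by $\varepsilon^4D(\theta)$, where
$$D(\theta)=E|\gamma(\theta+Y)|^2+2\varepsilon^{-2}E[Y\cdot\gamma(\theta+Y)]. \tag{2.1}$$
Put $\langle x\rangle=(1+|\Sigma^{-1}x|^2)^{1/2}$. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They do not depend on $\varepsilon$ or on the points at which functions are evaluated.

Our first prior is for densities satisfying

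**(I)** $E|Z|^\kappa<\infty$ for some $\kappa\in(3,4]$.

Let $\tilde Z$ have density proportional to $|z|^\kappa f(z)$, and let $\tau$ be an independent uniform variable on $(0,1)$. Let $\lambda$ be the equal mixture of the laws of $\varepsilon\tilde Z$ and $-\tau\varepsilon\tilde Z$. Define the probability measure $\mu=\sum_{n\ge0}2^{-n-1}\lambda^{*n}$ and the prior
$$\pi_{\beta,t}(\theta)=u(\theta)^t,\qquad u(\theta)=\int\langle\theta-z\rangle^{-\beta}\mu(dz), \tag{2.2}$$
where
$$0<\beta<p-2,\qquad 1\le t\le2,\qquad (t-1)\beta\le\kappa-1. \tag{2.3}$$
By Jensen's inequality,
$$\pi_{\beta,t}(\theta)\le\int\langle\theta-z\rangle^{-t\beta}\mu(dz), \tag{2.4}$$
so the prior is proper if $t\beta>p$.

Write $\pi=\pi_{\beta,t}$, $v(x)=\int\langle x-z\rangle^{-\beta-2}\mu(dz)$ and $W=v/u\le1$. Both $u$ and $v$ change by bounded factors over distances at most one. The Cauchy–Schwarz inequality gives $\int\langle x-z\rangle^{-\beta-1}\mu(dz)\le u\sqrt W$, and therefore
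$$|\nabla\pi|\le C\pi\sqrt W,\qquad |\nabla^2\pi|+|\nabla^3\pi|\le C\pi W. \tag{2.5}$$
Thus $\gamma_0=\Sigma\nabla\log\pi$ satisfies $|\gamma_0|^2+|\nabla\gamma_0|+|\nabla^2\gamma_0|\le CW$. Since $\lambda*\mu\le2\mu$, we also have, for $h=u$ and $h=v$,
$$E\Big[|Z|^\kappa\Big\{h(x-Y)+\int_0^1h(x+\tau Y)d\tau\Big\}\Big]\le Ch(x). \tag{2.6}$$

**Lemma 2.1.** *Let $T=|x-x'|$, $\rho=u(x')/u(x)$ and $N_i(x,x')=W(x)^{i/2}+\rho W(x')^{i/2}$.*

1. *We have $\rho\le(1+CT\sqrt{W(x')})^\beta$.*
2. *If $T\ge1$, then $|\nabla^j\pi(x')-\nabla^j\pi(x)|\le CT^{\kappa-1}\pi(x)N_{j+1}(x,x')$ for $j=0,1$.*

**Proof.** Let $E'$ denote expectation under the probability measure proportional to $\langle x'-z\rangle^{-\beta}\mu(dz)$. Since $\langle x-z\rangle\le\langle x'-z\rangle+CT$, Jensen's inequality gives
$$\rho^{-1}\ge E'(1+CT/\langle x'-z\rangle)^{-\beta}\ge(1+CT\sqrt{W(x')})^{-\beta}.$$
This is part 1.

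For part 2, put $s=T\sqrt{W(x)}$ and $s'=T\sqrt{W(x')}$. By part 1, $\rho\le C$ if $s'\le1$, and $\rho\ge c$ if $s\le1$.

Suppose first that $s,s'\le1$. For $k=\langle\cdot\rangle^{-\beta}$ and $|y-y'|=T\ge1$,
$$|\nabla^jk(y')-\nabla^jk(y)|\le CT\big(\langle y\rangle^{-\beta-j-1}+\langle y'\rangle^{-\beta-j-1}\big).$$
Indeed, if $\langle y\rangle$ exceeds a large multiple of $T$, this is the mean value theorem. Otherwise $\langle y\rangle,\langle y'\rangle\le CT$, and the two terms can be bounded separately. Integration against $\mu$ gives
$$|\nabla^ju(x')-\nabla^ju(x)|\le CTu(x)N_{j+1}.$$
Since $c\le\rho\le C$, $\nabla\pi=tu^{t-1}\nabla u$ and $N_1\sqrt{W(x)}\le CN_2$, the assertion follows.

Suppose next that $\max(s,s')>1$. By (2.5), it suffices to prove
$$s^j+\rho^t(s')^j\le CT^{\kappa-2}\{s^{j+1}+\rho(s')^{j+1}\}.$$
If $s'\le1<s$, this follows from $\rho\le C$. If $s'>1$, then part 1, (2.3) and $s'\le T$ give
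$$\rho^{t-1}\le C(s')^{\kappa-1}\le CT^{\kappa-2}s',$$
which bounds the second term on the left. The first term is at most $s^{j+1}$ when $s>1$, and at most $C\rho(s')^{j+1}$ when $s\le1$. $\square$

**Theorem 2.1.** *Assume (I) and (2.3), and let $\pi=\pi_{\beta,t}$. For small $\varepsilon$,*
$$m=\pi\{1+O(\varepsilon)\},\qquad \gamma=\gamma_0+O(\varepsilon\sqrt W),\qquad \nabla\gamma=\nabla\gamma_0+O(\varepsilon W).$$

**Proof.** With $x'=x-Y$, we have $\rho W(x')=v(x')/u(x)$ and $\rho\sqrt{W(x')}=\sqrt{u(x')v(x')}/u(x)$. So (2.6) and the Cauchy–Schwarz inequality give
$$E[|Z|^\kappa N_i(x,x-Y)]\le CW(x)^{i/2},\qquad i=1,2. \tag{2.7}$$
For $j=0,1$, since $EY=0$ and $EYY^\top=\varepsilon^2\Sigma$,
$$\nabla^jm-\nabla^j\pi=E[\nabla^j\pi(x-Y)-\nabla^j\pi(x)],$$
$$\nabla^j(a-\Sigma\nabla\pi)=-\varepsilon^{-2}E\big[Y\otimes\{\nabla^j\pi(x-Y)-\nabla^j\pi(x)+(Y\cdot\nabla)\nabla^j\pi(x)\}\big].$$
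On $\{|Y|\le1\}$ use Taylor's formula and (2.5). On $\{|Y|>1\}$ use Lemma 2.1, (2.5) and (2.7). Because $E|Y|$, $\varepsilon^{-2}E|Y|^3$ and $\varepsilon^{\kappa-2}$ are all $O(\varepsilon)$, both differences are $O(\varepsilon\pi W^{(j+1)/2})$. The quotient rule completes the proof. $\square$

Our second prior is for densities satisfying

**(II)** $p\ge5$, and $f$ is spherically symmetric with finite variance.

After a change of scale we may assume $\Sigma=I$. We identify a radial function with its profile, and write $h_\varepsilon=\varepsilon^{-p}h(\cdot/\varepsilon)$. As in Berger (1975), let $F(z)=\int_{|z|}^\infty sf(s)ds$. This is a probability density with $\nabla F=-zf$, so that
$$a=\nabla(F_\varepsilon*\pi),\qquad m=f_\varepsilon*\pi.$$
We shall prescribe $F_\varepsilon*\pi$ and recover $\pi$ by deconvolution.

**Theorem 2.2.** *Assume (II). For every sufficiently small $\varepsilon$ there is a smooth, positive, spherically symmetric and integrable $\pi$ such that*
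$$|\gamma|^2\le(p^2+2)\langle x\rangle^{-2},\qquad 2\operatorname{div}\gamma\le-(p^2+3)\langle x\rangle^{-2}. \tag{2.8}$$

**Proof.** *Step 1: a family of weights.* For $0<b\le1$ and a probability measure $\nu$ on $[1,\infty)$, put
$$\ell_s(x)=\frac1{\cosh\{b\log(\langle x\rangle/s)\}},\qquad w(x)=\langle x\rangle^{-p}\int\ell_s(x)\nu(ds).$$
For $j=1,2,3$ we have $|\nabla^j\ell_s|\le C_pb\,\ell_s\langle x\rangle^{-j}$. Also
$$|\nabla\log\langle x\rangle^{-p}|\le p/\langle x\rangle,\qquad \Delta\log\langle x\rangle^{-p}\le-p(p-2)\langle x\rangle^{-2}.$$
Since $2p(p-2)\ge p^2+5$, we can fix $b$ so small that, for every $\nu$,
$$|\nabla\log w|^2\le(p^2+1)\langle x\rangle^{-2},\qquad 2\Delta\log w\le-(p^2+4)\langle x\rangle^{-2}. \tag{2.9}$$
Uniformly in $\nu$, we have $\int w\le C$ and $|\nabla^jw|\le Cw\langle x\rangle^{-j}$ for $j\le3$. As functions of $|x|$, $\langle x\rangle^{p-1}w$ is nonincreasing and $\langle x\rangle^{p+1}w$ is nondecreasing. In particular $w(x-y)\le(1+|y|)^{p+1}w(x)$.

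Fix a radial Schwartz probability density whose Fourier transform has compact support, and let $K$ be its rescaling by a factor $\alpha\in(0,1]$. The preceding bounds give, for $j=0,1,2$,
$$|\nabla^j(K*w)-\nabla^jw|\le C\alpha w\langle x\rangle^{-j},\qquad K*(w\langle\cdot\rangle^{-j})\le Cw\langle x\rangle^{-j}. \tag{2.10}$$
All constants in this proof are independent of $\alpha$ and $\nu$.

*Step 2: deconvolution.* Put $\mathcal Eh=\operatorname{div}(xh)$. On the Fourier side $\mathcal E$ is $-\xi\cdot\nabla$, so $\mathcal E(h*k)=\mathcal Eh*k+h*\mathcal Ek$. Hence the radial functions with finite norm
$$\|h\|=\|h\|_1+\|\nabla h\|_1+\|\mathcal Eh\|_1$$
form a Banach algebra under convolution. In this algebra $\int\langle x\rangle|\nabla h|\le(p+1)\|h\|$, because $|x||\nabla h|=|x\cdot\nabla h|$.

Choose a radial Schwartz function $J$ with $\hat J=1$ on the support of $\hat K$. We have
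$$\mathcal E(F_\varepsilon*J)=(\mathcal EF)_\varepsilon*J+F_\varepsilon*\mathcal EJ,\qquad \mathcal E(f_\varepsilon*J)=\sum_i(z_if_\varepsilon)*\partial_iJ+f_\varepsilon*\mathcal EJ.$$
Here $\mathcal EF=pF-|z|^2f$ is integrable with integral zero, and $\|z_if_\varepsilon\|_1\to0$. Consequently $\|F_\varepsilon*J-J\|$ and $\|f_\varepsilon*J-J\|$ tend to zero with $\varepsilon$. For small $\varepsilon$ we may therefore use the Neumann series, as in Wiener's lemma, to define
$$\Gamma_0=\sum_{n\ge1}(J-F_\varepsilon*J)^{*n}*K,\qquad \Gamma_1=\Gamma_0+(f_\varepsilon*J-J)*(K+\Gamma_0).$$
Their Fourier transforms vanish outside the support of $\hat K$. So they are smooth, they vanish at infinity, and
$$F_\varepsilon*(K+\Gamma_0)=K,\qquad f_\varepsilon*(K+\Gamma_0)=K+\Gamma_1. \tag{2.11}$$
Put $G=|\nabla\Gamma_0|+|\nabla\Gamma_1|$ and
$$\eta=\varepsilon+\int(|\Gamma_0|+|\Gamma_1|+\langle z\rangle G)\,dz.$$
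For fixed $\alpha$, $\eta\to0$ as $\varepsilon\to0$.

*Step 3: the choice of weight.* Let $\nu$ be the image of $\eta^{-1}\langle z\rangle G(z)dz$ under $z\mapsto\langle z\rangle$, with the missing mass placed at $1$. If $R\ge1$ and $|z|\ge R/2$, then $R/\langle z\rangle\le C\ell_{\langle z\rangle}(R)$. Thus
$$\int_{|z|\ge R/2}G\le C\eta R^{p-1}w(R),\qquad \sup_{|z|\ge R/2}|\Gamma_i(z)|\le C\eta w(R). \tag{2.12}$$
The second bound follows from the first by integrating along a ray.

Define the radial function
$$S(x)=\int G(z)\,w(x-z)\min(1,\langle z\rangle/\langle x\rangle)\,dz.$$
It satisfies $S\le\eta w(0)$ and $S(x+y)\ge e^{-C|y|}S(x)$. Splitting at $|z|=R/2$ gives, for $R\ge1$,
$$\int_{R\le|x|\le2R}S\le C\int_{|z|\ge R/2}G+CR^{p-1}w(R)\int\langle z\rangle G\le C\eta R^{p-1}w(R).$$
Summing over dyadic intervals, we obtain
$$\int_R^\infty S(s)ds\le C\eta w(R),\qquad R\ge1. \tag{2.13}$$

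Next let $N$ be any $C^1$ function with $|N|+\langle x\rangle|\nabla N|\le Cw$. We claim that
$$|\Gamma_i*N|\le C\eta w,\qquad |\nabla(\Gamma_i*N)|\le CS+C\eta w/\langle x\rangle. \tag{2.14}$$
For $|x|\le1$ this follows from $\|\Gamma_i\|_1\le\eta$. For $r=|x|>1$, take a smooth cutoff $\chi$ with $\chi(y)=1$ for $|y|\le r/4$, $\chi(y)=0$ for $|y|\ge r/2$, and $|\nabla\chi|\le C/r$. The function $(1-\chi)N$ is bounded by $Cw(r)$ and its gradient by $Cw(r)/r$, so its contribution is as claimed. Also $|\Gamma_i*(\chi N)(x)|\le C\eta w(r)$ by (2.12), and
$$|(\nabla\Gamma_i)*(\chi N)(x)|\le C\int_{|y|\le r/2}G(x-y)w(y)dy\le CS(x).$$
This proves (2.14).

*Step 4: a concave correction.* The term $S$ in (2.14) need not be small compared with $w/\langle x\rangle$. To absorb it, put
$$B(r)=\int_1^\infty\{2-\max(r/s,1)\}_+^2\,S(s)ds.$$
This function is constant for $r\le1$. For $r>1$, with $r_*=\max(1,r/2)$,
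$$B'(r)=-2\int_{r_*}^r(2-r/s)\frac{S(s)}s\,ds,\qquad B''(r)=-\frac{2S(r)}r+2\int_{r_*}^r\frac{S(s)}{s^2}\,ds.$$
So $B$ has a locally Lipschitz gradient. By (2.13), $B'\le0$ and $S\le\eta w(0)$,
$$B+\langle x\rangle|\nabla B|\le C\eta w,\qquad \Delta B\le-2S/\langle x\rangle+C\eta w\langle x\rangle^{-2}\quad\text{a.e.}$$

Finally set
$$N=w+\eta^{-1/2}B,\qquad M=K*N,\qquad \pi=(K+\Gamma_0)*N.$$
By (2.11), $\gamma=\nabla M/m$ and $m=M+\Gamma_1*N$. Put $\zeta=\alpha+\sqrt\eta$. By (2.10) and (2.14), both $\pi$ and $m$ equal $w\{1+O(\zeta)\}$, so $\pi$ is positive and integrable when $\zeta$ is small. Moreover,
$$|\nabla M-\nabla w|\le C\zeta w/\langle x\rangle,\qquad |\nabla m-\nabla w|\le CS+C\zeta w/\langle x\rangle,$$
$$\Delta M\le\Delta w+C\zeta w\langle x\rangle^{-2}-c\eta^{-1/2}S/\langle x\rangle.$$
The last line uses $K*(S/\langle\cdot\rangle)\ge cS/\langle x\rangle$, which follows from $S(x+y)\ge e^{-C|y|}S(x)$. Hence $\gamma=\nabla\log w+O(\zeta/\langle x\rangle)$ and
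$$\operatorname{div}\gamma=\frac{\Delta M}m-\frac{\nabla M\cdot\nabla m}{m^2}\le\Delta\log w+\frac{C\zeta}{\langle x\rangle^2}+(C-c\eta^{-1/2})\frac S{m\langle x\rangle}.$$
Choose first $\alpha$ and then $\varepsilon$ small. The last term is then nonpositive, and (2.8) follows from (2.9). $\square$

### 2.2 Admissibility and Minimaxity

We begin with admissibility. An estimator that is Bayes for a positive integrable prior density is unique almost everywhere, since $m>0$, and hence admissible. For improper priors we use the method of Blyth (1951), with squared cutoffs as in Brown and Hwang (1982) and Eaton (1992).

**Theorem 2.3.** *Assume (I), (2.3) and $t\beta>p+2-\kappa$. For small $\varepsilon$, the estimator based on $\pi_{\beta,t}$ is admissible.*

**Proof.** By (2.4) we may assume $t\beta\le p$. Write $\delta=\delta_\pi$ and $h(\theta)=e^{-|\theta|/n}$, $n\ge2$, and let $E_x$ denote posterior expectation under $\pi$. Under the finite prior $h^2\pi$, the integrated risk of $\delta$ exceeds the Bayes risk by
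$$\Delta_n=\int\frac{|E_x[(\theta-\delta(x))h(\theta)^2]|^2}{E_x[h(\theta)^2]}\,m(x)dx.$$
In the numerator we may replace $h(\theta)^2$ by $\{h(\theta)-h(x)\}\{h(\theta)+h(x)\}$.

By Theorem 2.1, $\gamma$ is bounded and $m\le C\pi$. Restricting the posterior to $|\theta-x|\le1$ therefore gives $E_x[h(\theta)^2]\ge ch(x)^2$. By the Cauchy–Schwarz inequality,
$$\Delta_n\le C\,E\Big[(1+|Y|^2)\int\{h(\theta+Y)-h(\theta)\}^2\pi(\theta)d\theta\Big].$$
Now
$$\{h(\theta+Y)-h(\theta)\}^2\le(|Y|/n)^{\kappa-2}\{h(\theta+Y)^2+h(\theta)^2\},$$
and (2.4) gives $\sup_y\int h(\theta+y)^2\pi(\theta)d\theta\le Cn^{p-t\beta}\log n$. Thus
$$\Delta_n\le Cn^{p+2-\kappa-t\beta}\log n\to0.$$

If $\delta'$ has risk nowhere above that of $\delta$, then $(\delta+\delta')/2$ improves on $\delta$ by at least $E_\theta|\delta-\delta'|^2/4$. Hence
$$\int E_\theta|\delta-\delta'|^2e^{-|\theta|}\pi(\theta)d\theta\le4\Delta_n\to0,$$
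and $\delta'=\delta$ almost everywhere. $\square$

We turn to minimaxity.

**Theorem 2.4.** *Assume (I) and (2.3). For small $\varepsilon$, the estimator based on $\pi_{\beta,t}$ satisfies $D(\theta)<0$ for all $\theta$.*

**Proof.** Write $W=W(\theta)$, $T=|Y|$ and $d=\gamma(\theta+Y)-\gamma(\theta)$. Since $EY=0$, the second term of (2.1) is $2\varepsilon^{-2}E[Y\cdot d]$. By Theorem 2.1, $|\gamma|^2+|\nabla\gamma|\le Cv/u\le C$ everywhere. We distinguish three cases.

If $T\le1$, Theorem 2.1 gives
$$|\gamma(\theta+Y)|^2=|\gamma_0(\theta)|^2+O((\varepsilon+T)W),\qquad d=\nabla\gamma_0(\theta)Y+O((\varepsilon+T)TW).$$

If $T>1$ and $T^2W>1$, boundedness of $\gamma$ gives
$$|\gamma(\theta+Y)|^2+|Y\cdot d|\le CT\le CT^3W.$$

If $T>1$ and $T^2W\le1$, part 1 of Lemma 2.1 gives $u(\theta+\tau Y)\ge cu(\theta)$ for $0\le\tau\le1$. Hence $|d|\le CTI$, where $I=\int_0^1v(\theta+\tau Y)d\tau/u(\theta)$. Since also $|d|\le C$,
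$$|\gamma(\theta+Y)|^2+|Y\cdot d|\le C(W+T^2I).$$

By (I) and (2.6), the event $\{T>1\}$ contributes $O(\varepsilon W)$ to $D(\theta)$. Therefore
$$D(\theta)=|\gamma_0(\theta)|^2+2\operatorname{tr}\{\Sigma\nabla\gamma_0(\theta)\}+O(\varepsilon W).$$
Let $L=\operatorname{tr}(\Sigma^2\nabla^2)$. Direct differentiation gives $L\langle x\rangle^{-\beta}\le-\beta(p-2-\beta)\langle x\rangle^{-\beta-2}$. So the first two terms equal
$$2t\frac{Lu}u+t(t-2)\frac{|\Sigma\nabla u|^2}{u^2}\le-2t\beta(p-2-\beta)W.$$
This dominates the remainder, uniformly in $\theta$, when $\varepsilon$ is small. $\square$

**Theorem 2.5.** *Assume (II). For small $\varepsilon$, the estimator based on the prior of Theorem 2.2 satisfies $D(\theta)<0$ for all $\theta$.*

**Proof.** Apply the divergence theorem on balls centered at $\theta$. As $\gamma$ is bounded and $\operatorname{div}\gamma\le0$, Tonelli's theorem yields Berger's (1975) identity
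$$D=f_\varepsilon*|\gamma|^2+2F_\varepsilon*\operatorname{div}\gamma.$$
The ratio $\langle\theta\rangle/\langle\theta+y\rangle$ lies between $(1+|y|)^{-1}$ and $1+|y|$. So (2.8) gives
$$\langle\theta\rangle^2D(\theta)\le(p^2+2)E(1+\varepsilon|Z|)^2-(p^2+3)\int\frac{F(z)}{(1+\varepsilon|z|)^2}\,dz.$$
The right side does not involve $\theta$ and tends to $-1$ as $\varepsilon\to0$. $\square$

Together, Theorems 2.3–2.5 yield the main result.

**Theorem 2.6.** *Consider the model (1.1). In each of the following cases there is an admissible minimax estimator whose risk is strictly below $E|Z|^2$ at every $\theta$.*

1. *Let $p\ge5$, and let $f$ be spherically symmetric with finite variance. The estimator can be taken to be proper Bayes for a smooth, spherically symmetric prior.*
2. *Let $p\ge5$, and let $f$ be any density with a finite moment of order greater than three. The estimator can be taken to be proper Bayes for a prior $\pi_{\beta,t}(\varepsilon\theta)$.*
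3. *Let $p=3$ or $4$, and let $f$ be any density with a finite moment of order greater than three. The estimator can be taken to be generalized Bayes for a prior $\pi_{\beta,2}(\varepsilon\theta)$.*

**Proof.** Part 1 follows from Theorems 2.2 and 2.5. In the other parts take $\kappa\in(3,4)$ in (I). For part 2 choose
$$\max(p+1-\kappa,\ \kappa-1)<\beta<p-2,\qquad t=1+(\kappa-1)/\beta.$$
Then (2.3) holds and $t\beta>p$. For part 3 choose $t=2$ and $(p+2-\kappa)/2<\beta<p-2$. Then (2.3) holds and $t\beta>p+2-\kappa$. In both cases apply Theorems 2.3 and 2.4. $\square$

The different moment conditions in parts 1 and 2 reflect a real difference between the two problems.

**Theorem 2.7.** *For every $p\ge3$ there is a bounded, positive, even density $f$ on $R^p$, with $E|Z|^s<\infty$ for all $0<s<3$, under which no proper Bayes estimator is minimax.*

**Proof.** We work in the original scale. Write $x=(x^{(1)},x^{(2)})\in R^{p-2}\times R^2$. For $n\ge0$ let
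$$R_n=\exp(2^{2^n}),\qquad q_n=cR_n^{-3}\exp\{(\log R_n)^{2/3}\},$$
with $c$ chosen so that $\sum q_n=1$. Let $U_n$ be the uniform density on the ball of radius $R_n$ about the origin in $R^{p-2}$, and let $\phi$ be the standard normal density on $R^2$. The density
$$f(z)=\sum_nq_nU_n(z^{(1)})\phi(z^{(2)})$$
is bounded, positive and even, and has the stated moments.

Suppose that a probability measure $\Pi$ has a minimax Bayes estimator. Almost everywhere this estimator is $x+\gamma(x)$, where
$$\gamma=a/m,\qquad m=f*\Pi,\qquad a(x)=\int(\theta-x)f(x-\theta)\Pi(d\theta).$$
The last two coordinates of $\gamma$ form the gradient of $\log m$ in $x^{(2)}$. Constants may now depend on $\Pi$.

We first show that
$$A(R):=\sup_x\int_{|y-x|\le R}|\gamma(y)|^2dy\le CR^{p-2},\qquad R\ge1. \tag{2.15}$$
Minimaxity implies
$$E|\gamma(\theta+Z)|^2\le-2E[Z\cdot\gamma(\theta+Z)]\le4E|Z|^2.$$
Since $f$ is bounded below on balls, $A(R)<\infty$. Integrate the first inequality against a function $\chi(\theta)\in[0,1]$ that equals one for $|\theta-x|\le2R$, vanishes for $|\theta-x|\ge3R$, and has Lipschitz constant $1/R$. Since $EZ=0$,
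$$P(|Z|\le1)\int_{|y-x|\le R}|\gamma|^2\le2E\Big[|Z|\int|\gamma(y)|\,|\chi(y-Z)-\chi(y)|\,dy\Big]\le CR^{p/2-1}A(R)^{1/2}.$$
For the last step, the difference of cutoffs is at most $|Z|/R$ and is supported in two balls of radius $3R$. Taking the supremum over $x$ gives (2.15).

Now let $n$ be large, put $R=R_n$, and consider
$$\Omega=\{x:\ |x^{(1)}|\le R/2,\ x_1\ge R/4,\ 1\le|x^{(2)}|\le2\}.$$
Its volume is a constant multiple of $R^{p-2}$. Write the first coordinate of $a$ as $\sum_ka^{[k]}$, according to the components of $f$. We claim that each of the following holds on at least four fifths of $\Omega$:

(i) $|\gamma|\le C$;

(ii) $m\le CR^{-p}\exp(C\sqrt{\log R})$;

(iii) $|a^{[n]}|\ge cq_nR^{3-p}$.

Assertion (i) follows from (2.15) and Markov's inequality.

For (ii), write $x^{(2)}=r\omega$ with $|\omega|=1$. By (2.15), $\int m=1$ and Markov's inequality, at least four fifths of the pairs $(x^{(1)},\omega)$ occurring in $\Omega$ satisfy both
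$$\int_1^R|\partial_r\log m|^2\,r\,dr\le C\qquad\text{and}\qquad\int_{R/2}^Rm\,r\,dr\le CR^{2-p}.$$
For such a pair, $m\le CR^{-p}$ at some $r\in[R/2,R]$. By the Cauchy–Schwarz inequality, $\log m$ varies by at most $C\sqrt{\log R}$ on $[1,R]$. This gives (ii).

For (iii), recall that
$$a^{[n]}(x)=q_n\int(\theta_1-x_1)U_n(x^{(1)}-\theta^{(1)})\phi(x^{(2)}-\theta^{(2)})\Pi(d\theta).$$
For $x\in\Omega$ and $|\theta|\le R/8$ the integrand is negative. Restricting further to a fixed ball of positive $\Pi$-measure shows that these $\theta$ contribute at most $-cq_nR^{3-p}$. The contribution of the remaining $\theta$ has $L^1$ norm at most $q_nR\,\Pi(|\theta|>R/8)=o(q_nR)$. Markov's inequality gives (iii).

Finally, at every point,
$$\sum_{k<n}|a^{[k]}|\le R_{n-1}m,\qquad \sum_{k>n}|a^{[k]}|\le C\sum_{k>n}q_kR_k^{3-p}=o(q_nR^{3-p}).$$
At a point where (i)–(iii) all hold, it follows that
$$cq_nR^{3-p}\le(C+R_{n-1})m\le CR_{n-1}R^{-p}\exp(C\sqrt{\log R}).$$
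Since $\log R_{n-1}=\sqrt{\log R}$, this implies $(\log R)^{2/3}\le C\sqrt{\log R}$, which is false for large $n$. $\square$

We close with examples and the limits of these results. For $p\ge5$, Theorem 2.6 covers every scale mixture of normal distributions with finite variance, including the multivariate-$t$ with more than two degrees of freedom. For $p=3,4$ it covers the multivariate-$t$ with more than three degrees of freedom. Parts 2 and 3 also apply to skewed or discontinuous densities, and to independent coordinates with different laws, provided that (I) holds. We have not computed how small $\varepsilon$ must be, and we do not treat $p=3,4$ without (I). Whether part 2 holds under $E|Z|^3<\infty$ alone remains open.
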